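# The Hirsch bound up to an additive constant for bounded-variable linear programmes with a fixed number of equations

Claude

*Autonomous unpublished manuscript*

We study polytopes defined by $m$ linear equations with arbitrary real coefficients and by bounds on $n$ variables. Two vertices that differ in $h$ coordinates are joined by a path of at most $h+f(m)$ edges. Consequently, the diameter exceeds the Hirsch bound by at most a constant depending only on $m$. If the second vertex minimizes a linear function, it can be reached by a monotone path of at most $h+g(m)\ln(h+2)$ edges. The constants obtained are at least exponential in $m$, and the paths are constructed with knowledge of their endpoints.

*Keywords*: Linear programming problem; Bounded variables; Simplex method; Diameter of a polytope; Hirsch bound

## 1. Introduction

Evtushenko, Golikov and Mollaverdy [1] solved linear programmes with millions of variables and comparatively few equations by working in the space of the $m$ multipliers. Their experiments suggest that the difficulty of such a problem is governed by $m$, while the $n$ variables add only routine work. We ask whether the same is true of the edge paths available to the simplex method.

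If the variables are merely nonnegative, any two vertices lie in a face with at most $2m$ variables, so their distance is bounded in terms of $m$. With upper bounds, nearly all $n$ variables may have to pass from one bound to the other. The question is how many pivots each of them costs.

Hirsch conjectured that a $d$-dimensional polytope with $F$ facets has diameter at most $F-d$. Santos [2] disproved this. The general bounds of refs. [3, 4] are quasi-polynomial or exponential in the dimension, which here is about $n-m$. Polynomial bounds such as those of ref. [5] depend on the numerical data. The Hirsch bound does hold for network flow polytopes [6] and for a cube cut by one hyperplane [7, Theorem 2.24]. For a general real matrix and fixed $m\ge2$, a generic parametric objective gives $O(n^{m+1})$ pivots, one for each set of $m+1$ columns. We know of no earlier bound that is linear in $n$. Finding a shortest monotone path is NP-hard already for a cube cut by one inequality [8].

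We prove that, for fixed $m$, each variable costs one pivot, apart from an additive constant in total (Theorem 4.3). For nondegenerate polytopes, this determines the distance between any two vertices up to a constant. It also gives the Hirsch bound up to a constant (Corollary 6.1). For monotone paths to an optimum, the additive term is at most logarithmic (Theorem 5.1). A simpler argument gives the bound $n\,m^{O(\log m)}$, which is useful for larger $m$ (Theorem 5.2).

Section 2 constructs short paths when the columns form a few groups on which determinants have constant signs. Such groups are supplied by the same-type lemma of Bárány and Valtr [9]. We need a stronger form, derived in section 3 from Matoušek's partition theorem [10]; ref. [11] uses geometric partitions in a related way. Section 4 uses a reserve of columns, following the absorption idea of Erdős, Gyárfás and Pyber [12]. Section 5 uses Clarkson's reweighting technique [13].

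## 2. Paths in a uniform system

Consider the linear programme

$$\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n: Ax=b,\ \ l\le x\le u\},\tag{P}$$

where $A\in\mathbb R^{m\times n}$ has columns $a_j$. Infinite bounds are allowed, but $X$ is assumed nonempty and bounded. Inequality constraints can be included by means of slack variables.

For vertices $v,w$, let $\operatorname{dist}(v,w)$ be the least number of edges in a path between them, and put $h(v,w)=|\{j:v_j\ne w_j\}|$. A path is *monotone* if $c^\top x$ never increases along it, and *decreasing* if $c^\top x$ decreases on every edge. We call $X$ *nondegenerate* if every vertex has exactly $m$ variables strictly between their bounds. All upper bounds below are taken nondecreasing in $m$.

We first pass to general position. Delete the variables that are constant on $X$, and then the dependent equations. Now $X$ has a point at which no bound is attained. Replace the infinite bounds by finite ones that are never attained, and rescale so that $X=\{x\in[0,1]^n:Ax=b\}$.

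A small generic change of $b$ makes the polytope nondegenerate. Undoing this change, with bases and nonbasic values fixed, maps the new vertices onto the old ones. Each edge goes to a vertex or to an edge with the same direction. If an optimal vertex $w$ is prescribed, we also change $c$ slightly, so that it is generic and $w$ is the only optimum. The new optimum then maps to $w$, and decreasing paths map to paths that are monotone for the original $c$. Finally, the graph of a nondegenerate polytope and its orientation survive a sufficiently small generic change of $A$, $b$ and $c$.

These operations increase $h$ by at most $2m$. We may therefore assume:

- **(G1)** any $m$ columns of $A$ are linearly independent;
- **(G2)** no vector $b-\sum_{j\in S}a_j$, where $S\subseteq\{1,\dots,n\}$, lies in the span of $m-1$ columns;
- **(G3)** any $m+1$ of the vectors $(a_j,c_j)$ are linearly independent.

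Only (G1) and (G2) are used in the rest of this section. They imply that the vertices are the points of $X$ with exactly $m$ fractional coordinates. Each pivot makes one new bound active, and at least $h(v,w)-m$ bounds are active at $w$ but not at $v$. Hence, as in every nondegenerate polytope with bounds $0$ and $1$,

$$\operatorname{dist}(v,w)\ge h(v,w)-m\ge\|v-w\|_1-m.\tag{1}$$

The *excess* of a path from $v$ to $w$ is its number of edges minus $\|v-w\|_1$.

A family of disjoint nonempty sets of columns $C_1,\dots,C_M$ is *uniform* if, for any $m$ of the sets, the determinant formed by one column from each has a sign independent of the chosen columns. It is *$c$-uniform* if, in addition, for any $m+1$ of the sets, the determinant of the corresponding vectors $(a_j,c_j)$ has a constant nonzero sign. Both properties are preserved when sets are shrunk or deleted.

A *system* consists of such sets, each with an ordering, together with fixed values $0$ or $1$ for all other variables. We call the ordered sets *chains*. A number $s_k\in[0,|C_k|]$ assigns to the $i$th variable of $C_k$ the value $\min\{1,(s_k-i+1)_+\}$, so the variables of a chain are filled one after another.

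Let $Y$ be the set of points of $X$ obtained in this way. It is a union of faces of $X$. In this section we describe its points by the coordinates $s_k$, which does not change $\ell_1$-distances.

Suppose that the system is $c$-uniform. Take $m+1$ chains and a convex combination of the vectors $(a_j,c_j)$ from each. Their $a$-components have a linear dependence, unique up to scale. By Cramer's rule and multilinearity, its coefficients and its cost are nonzero. When the cost is taken negative, the signs of the coefficients do not depend on the chosen combinations. We call this sign pattern a *descent circuit*. Two facts follow.

**(a)** If $s\ne s'$ belong to $Y$ and the cost of $s'$ is at most that of $s$, then some descent circuit agrees in sign with $s'-s$.

Indeed, $\sum_k(s'_k-s_k)\bar a_k=0_m$ and $\sum_k(s'_k-s_k)\bar c_k\le0$ for suitable convex combinations $(\bar a_k,\bar c_k)$. Every linear dependence is a sum of minimal dependences that agree with it in sign [14]. One of these must have negative cost.

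**(b)** A descent circuit gives a direction of decrease in $Y$ at $s$, unless one of its chains is at the end of its interval towards which the circuit points.

To see this, choose in each chain the column adjacent to $s_k$ in the required direction.

Consequently, the optimum over $Y$ is unique. Every other vertex in $Y$ is nonoptimal in some face contained in $Y$, and so has a decreasing edge in $Y$.

For $y,w\in Y$, *shrinking to the box of $y$ and $w$* means restricting each $s_k$ to

$$\big[\lfloor\min(y_k,w_k)\rfloor,\ \lceil\max(y_k,w_k)\rceil\big]$$

and deleting empty chains. The result is again a $c$-uniform system. Each of its points $y'$ satisfies

$$\|y-y'\|_1+\|y'-w\|_1\le\|y-w\|_1+2M.\tag{2}$$

Define $E(0)=0$ and $E(M)=10E(M-1)+54M$.

**Theorem 2.1.** *Assume* (G1) *and* (G2), *and consider a system with at most $M$ chains.*

(i) *If it is $c$-uniform, every vertex in $Y$ is joined to the optimum over $Y$ by a decreasing path in $Y$ of excess at most $E(M)$.*

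(ii) *If it is uniform, any two vertices in $Y$ are joined by a path of excess at most $E(M)$.*

*Proof.* We prove (i) by induction on $M$, for all $m$ simultaneously. Let $v$ be the starting vertex and $w$ the optimum.

If $m=0$, move each chain to its better end; the excess is zero. If $M\le m$, then $Y$ is a single point by (a). If $M=m+1$, follow any decreasing edges. By (a), every coordinate is strictly monotone along the path. Each edge ends with some coordinate at an integer, so the excess is at most $M$. Now let $m\ge1$ and $M>m+1$.

*Case 1: some chain consists of a single column $j$.* The sets $Y_0$ and $Y_1$, on which $x_j=0$ and $x_j=1$, come from systems with $M-1$ chains.

Removing the bounds on $x_j$ also gives a system $Y'$ with $M-1$ chains, now with $m-1$ equations. To obtain it, project the columns and $b$ along $a_j$, and replace $c$ by $c-A^\top p$, where $p^\top a_j=c_j$. The new determinants are fixed nonzero multiples of old determinants containing column $j$. Thus (G1) and $c$-uniformity are preserved, and (G2) is inherited directly.

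Proceed in stages until $w$ is reached. Before each stage, shrink to the box of the current vertex $y$ and $w$. There are three kinds of stage.

1. If $x_j$ is fractional at $y$, then $y$ is a vertex in $Y'$. Follow the path given by induction in $Y'$, stopping if $x_j$ reaches $0$ or $1$. The part traversed is an edge path in $Y$. If no stop occurs, it ends at $w$.
2. If $y$ lies in $Y_0$ or $Y_1$ and is not optimal there, go to the optimum of that set by induction.
3. If $y$ is optimal in $Y_0$ or $Y_1$, take one decreasing edge.

The boxes are nested and the cost decreases. Therefore neither $Y_0$ nor $Y_1$ is met again after its optimum has been left. There are at most three stages of the first kind and two of each other kind.

Suppose that a stage of the first kind stops at $y'$, on an edge of $Y'$ ending at $y''$. By (1), applied to the unused part of the path, the part up to $y''$ has excess at most $E(M-1)+m$. In the coordinates of $Y'$ we have $\|y'-y''\|_1\le m$. So this stage has excess at most $E(M-1)+2M$. Adding the stages and using (2), we obtain total excess at most

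$$E'=5E(M-1)+26M.$$

*Case 2: the general case.* Shrink to the box of $v$ and $w$. If a chain disappears, apply induction. Otherwise, if $v\ne w$, choose a descent circuit that agrees in sign with $w-v$. Some chain lies outside this circuit. Restrict it temporarily to a unit interval with integer ends that contains its value at $v$. By Case 1, we reach the optimum $y$ of the restricted system with excess at most $E'$.

By (b), some chain $k$ of the circuit is now at the end of its interval towards which the circuit points. Thus $y_k$ equals $\lfloor w_k\rfloor$ or $\lceil w_k\rceil$. Remove the temporary restriction and shrink to the box of $y$ and $w$. Chain $k$ has at most one column left, so Case 1 or induction takes us to $w$ with excess at most $E'$. By (2), the total excess is at most $2E'+2M=E(M)$.

For (ii), shrink to the box of the two vertices $v,w$. All but $m$ coordinates of $w$ are integers, and each of these is an end of its interval. Hence

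$$\sum_{k:\ w_k\in\mathbb Z}\varepsilon^k|s_k-w_k|$$

is an affine function of $x$ on the system, minimized at $w$. Expansion of the determinants along the cost row shows that the system is $c$-uniform for this cost when $\varepsilon>0$ is small. Apply (i). $\square$

## 3. Selection of uniform families

A hyperplane *crosses* a relatively open convex set if it meets the set without containing it. Equivalently, an affine function defining the hyperplane takes both signs on the set.

We use the following partition theorem [10]. Let $P\subset\mathbb R^d$ have $N$ points, where $d\ge2$, and let $2\le s<N$ be an integer. Then $P$ can be partitioned into sets of size between $s$ and $2s$, each contained in a relatively open simplex, so that every hyperplane crosses $O_d((N/s)^{1-1/d})$ of the simplices.

In the next two lemmas, column $j$ is identified with the point $(a_j,c_j)\in\mathbb R^{m+1}$.

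**Lemma 3.1.** *For every $m$ and $\varepsilon>0$ there is a number $K$ with the following property. Every set of columns with positive weights of total $W$ is covered by at most $K$ subsets, called parts, each of weight at least $W/K$. Each part is assigned a probability and a polytope with at most $m+3$ vertices whose relative interior contains it. Call a part crossed if this relative interior is crossed. Then, for every hyperplane:*

(i) *the crossed parts have total probability at most $\varepsilon$;*

(ii) *the columns that belong only to crossed parts have total weight at most $\varepsilon W$.*

*Proof.* Replace a column of weight $\omega$ by $\lceil N_0\omega/W\rceil$ copies. Take $N_0$ so large that this number is always at most $2N_0\omega/W$. The total number $N$ of copies lies between $N_0$ and $2N_0$. Make the copies distinct by an extra coordinate.

Apply the partition theorem with $s=\lfloor N/t\rfloor$. For sufficiently large $t=t(m,\varepsilon)$, the sets whose simplices are crossed by any one hyperplane contain at most $\varepsilon N/2$ copies. There are at most $2t$ sets, and the columns represented in each have weight at least $W/(4t)$.

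Now forget the extra coordinate, and give each part a probability proportional to its number of copies. Both assertions follow, with $K=4t$. $\square$

**Lemma 3.2.** *For every $m$ and $M$ there is a number $K$ with the following property. Assume* (G1) *and* (G3), *and let at most $M$ disjoint sets of columns with positive weights be given. Each set has a list of at most $K$ parts, each carrying at least $1/K$ of its weight. For every set $\Phi$ of at most $M$ further columns, one part can be chosen from each list so that these parts and the single columns of $\Phi$ form a $c$-uniform family.*

The lists do not depend on $\Phi$. This will be essential in section 4.

*Proof.* Apply Lemma 3.1 to each set, and choose the parts independently with the assigned probabilities. Regard each column of $\Phi$ as a one-point polytope. In each chosen polytope, mark the vertices and their centroid.

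Consider one of the determinants in the definition of $c$-uniformity. Fix marked points in all its arguments but one. The resulting linear function is independent of the part chosen for the remaining argument. It therefore takes both signs on that part's polytope with probability at most $\varepsilon$. The number of such events is bounded in terms of $m$ and $M$. For small $\varepsilon$, there is a choice for which none occurs.

Suppose that the determinant is nonnegative at the centroids. A linear function that does not change sign on a polytope, and is nonnegative at a relative interior point, is nonnegative throughout. Replacing centroids by vertices one argument at a time, we see that the determinant is nonnegative at all tuples of vertices. By multilinearity, it is nonnegative on the product of the polytopes. The nonpositive case is the same. On actual columns the determinant is nonzero by (G1) or (G3). $\square$

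## 4. Distance between two vertices

Let $m\ge1$ and put

$$M_0=2m(m+1),\quad M_1=2M_0+2m,\quad r=\frac1{4m^3},\quad \Lambda=1+\frac{M_0}r,\quad \eta=\frac r{8M_0\Lambda}.$$

Let $K$ be given by Lemma 3.2 for $M=M_1$.

**Lemma 4.1.** *There is a number $\mu=\mu(m)>0$ with the following property. Assume* (G1). *Let $z\ge0_n$ be nonzero with $Az=0_m$, and let $\Phi$ be a set of at most $M_1$ columns. Then there exist a Euclidean norm $|\cdot|$ on $\mathbb R^m$, disjoint subsets $C_1,\dots,C_M$ of the support of $z$, where $M\le M_0$, and unit vectors $q_1,\dots,q_M$ such that:*

(i) *the masses $z_j|a_j|$ have sum $1$, and each $C_k$ has mass at least $\mu$;*

(ii) *each $C_k$ is a single column or is disjoint from $\Phi$;*

(iii) *$\big|a_j/|a_j|-q_k\big|\le\eta$ for $j\in C_k$;*

(iv) *the convex hull of the $q_k$ contains the ball of radius $r$ about the origin.*

We call these data a *frame* for $z$ and $\Phi$.

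*Proof.* By (G1), the support of $z$ spans $\mathbb R^m$, so $\sum_jz_j|y^\top a_j|$ is a norm of $y$. By John's ellipsoid theorem, after a linear change of coordinates it lies between $|y|$ and $\sqrt m\,|y|$. The total mass is then at most $m^{3/2}$. Rescale it to $1$. Since $Az=0_m$, we obtain

$$\sum_jz_j(y^\top a_j)_+\ge\frac1{2m^2}\qquad\text{for }|y|=1.\tag{3}$$

Divide the unit sphere into a bounded number of sets of diameter at most $\eta$, and group the columns in the support of $z$ by direction. Put each of them that belongs to $\Phi$ in a group of its own. Choose $\mu$ so small that the groups of mass less than $\mu$ have total mass at most $1/(8m^2)$, and discard them.

Pick one unit direction $q$ from each remaining group. Since $\eta\le1/(8m^2)$, inequality (3) gives $\max_q y^\top q\ge1/(4m^2)$ for every unit $y$. So the convex hull of these directions contains the ball of radius $1/(4m^2)$. By Carathéodory's theorem, at most $M_0$ of them suffice to generate the $2m$ points where its boundary meets the coordinate axes. Keep the corresponding groups. $\square$

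Suppose that we have an ordered list of columns, with an upper limit for each variable. To *advance the list by $s$* means to raise its variables one after another towards their limits, until the sum of the increases, weighted by $|a_j|$, equals $s$. The largest possible $s$ is the *room* of the list.

**Lemma 4.2.** *Given a frame, take from each $C_k$ a list with room at least $2\Lambda\tau$, where $\tau>0$. For every $\xi\in\mathbb R^m$ with $|\xi|\le r\tau/4$, the lists can be advanced by amounts $s_k\in[\tau/2,2\Lambda\tau]$ so that $Ax$ changes by exactly $\xi$.*

*Proof.* Let $Q$ be the matrix with columns $q_k$. By (iv), $Q$ has a right inverse $Q^+$ of norm at most $1/r$. Also, $-\sum_kq_k$ is a nonnegative combination of the $q_k$ with coefficient sum at most $M_0/r$. Thus $Q\lambda=0_m$ for some $\lambda\in[1,\Lambda]^M$.

For $|y|\le r\tau/2$, put $s(y)=\tau\lambda+Q^+y$. Its components lie in the required interval. Let $\Gamma(y)$ be the resulting change of $Ax$. Since $Qs(y)=y$, property (iii) gives

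$$|\Gamma(y)-y|\le2\eta M_0\Lambda\tau=r\tau/4.$$

The continuous map $y\mapsto y+\xi-\Gamma(y)$ therefore sends the ball $|y|\le r\tau/2$ into itself. Brouwer's theorem gives a point with $\Gamma(y)=\xi$. $\square$

**Theorem 4.3.** *For every $m$ there is a number $f(m)$ such that any two vertices $v,w$ of any polytope $X$ of the form* (P) *satisfy*

$$\operatorname{dist}(v,w)\le h(v,w)+f(m).$$

*If $X$ is nondegenerate, then also $\operatorname{dist}(v,w)\ge h(v,w)-m$.*

*Proof.* The lower bound is (1), and the case $m=0$ is the cube. Assume (G1)–(G3), $m\ge1$ and $v\ne w$. Replacing some $x_j$ by $1-x_j$, we may suppose that $v\le w$. Let $B$ be the set of fractional coordinates of $w$. In this proof, "bounded" means bounded in terms of $m$.

Call two points of $X$ *linked* if they belong to a common uniform system with at most $M_1$ chains. We construct a sequence $v=x^0,x^1,\dots,x^T=w$ with $T$ bounded and consecutive points linked. Each move will either decrease no coordinate or change at most $M_1$ coordinates. It follows that

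$$\sum_i\|x^{i+1}-x^i\|_1\le\|w-v\|_1+2M_1T.$$

This suffices. Choose a vertex of the smallest face containing $x^i$. It lies in every system containing $x^i$, at $\ell_1$-distance at most $M_1$ from $x^i$. Joining these vertices by Theorem 2.1(ii) gives

$$\operatorname{dist}(v,w)\le\|w-v\|_1+T\big(4M_1+E(M_1)\big).\tag{4}$$

Fix the constants

$$N=1+K^{M_0}2^{2^{M_1}},\qquad \rho=\frac r{128\Lambda^2KN(M_0+1)}.$$

*Step 1: setting aside a reserve.* Take a frame for $w-v$, with $\Phi$ the set of coordinates that are fractional in $v$ or $w$. Unless stated otherwise, norms and masses refer to this frame. By Lemma 3.2, shrink its sets $C_k$ so that they form a uniform family with the remaining single columns of $\Phi$. Each still has mass at least $\mu/K$.

Consider the largest mass of a column in each $C_k$. There are at most $M_0$ such numbers. Hence, for some

$$\theta\in\{\rho^i\mu/K:\ 0\le i\le M_0\},$$

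none of them lies in $[\rho\theta,\theta)$. If $C_k$ has a column of mass at least $\theta$, replace $C_k$ by this column and call it *coarse*. Otherwise call $C_k$ *fine*. In a fine set, all masses are less than $\rho\theta$. Such a set has more than one column, so it avoids $\Phi$, and its variables equal $0$ at $v$ and $1$ at $w$.

Every set has mass at least $\theta$. Apply Lemma 4.2 at $v$, with limits $w$, $\xi=0_m$ and $\tau=\theta/(2\Lambda)$. Let $z^R$ be the vector of increases. We do not perform this move, but use it to define an intermediate target

$$w'=w-z^R.$$

Then $w'\in X$, $v\le w'\le w$, and $w'$ has at most $m+M_0$ fractional coordinates.

For a coarse set, put $R_k=C_k$. For a fine set, put $R_k=\{j\in C_k:z^R_j=1\}$. Let $R=\bigcup_kR_k$. In both cases,

$$\sum_{j\in R_k}z^R_j|a_j|\ge\frac\theta{4\Lambda}-\rho\theta\ge\frac\theta{8\Lambda}.\tag{5}$$

The sets $R_k$ and the single columns of $B\setminus R$ form a uniform family, which we call the *reserve family*.

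*Step 2: approaching the intermediate target.* Let $y_1,\dots,y_m$ be orthonormal coordinate functionals for the first frame, and define

$$\Psi(x)=\sum_{i=1}^m\sum_j(w'_j-x_j)\,|y_i(a_j)|.$$

Then $\Psi(v)\le\sqrt m$. Starting from $v$, we maintain a point $x\in X$ with $x\le w'$, such that at most $m$ coordinates are fractional in $x$ but not in $w'$.

If $x\ne w'$, take a new frame for $z=w'-x$, with $\Phi$ the set of coordinates fractional in $x$ or $w'$. By Lemma 3.2, shrink its sets to make them uniform with the other single columns of $\Phi$. Apply Lemma 4.2 with limits $w'$, $\xi=0_m$ and $\tau_1=\mu/(2\Lambda K)$. The new point $x'$ is linked to $x$, and $x\le x'\le w'$.

Let $y$ be a functional of norm $1$ in the new frame. Then $\sum_jz_j|y(a_j)|\le1$. By (iii) and (iv), one set of that frame satisfies $y(a_j)\ge r|a_j|/2$ on all its columns, in the new norm. The move therefore reduces this sum by at least $r\tau_1/4$, and so multiplies it by at most $1-r\tau_1/4$. The last statement is invariant under scaling of $y$. Applying it to $y_1,\dots,y_m$ gives

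$$\Psi(x')\le(1-r\tau_1/4)\Psi(x).$$

At most $m+M_0$ coordinates are fractional in $x'$ but not in $w'$, and $w'$ equals $1$ on them. Fix all other coordinates and minimize $\Psi$ over the resulting slice of $X$. At an optimal vertex of this slice, at most $m$ of these coordinates remain fractional. This point is linked to $x'$ by a system of single columns, and it satisfies the conditions that we maintain.

Since $\theta\ge\rho^{M_0}\mu/K$, a bounded number of repetitions gives $\Psi(x)\le\rho\theta$. At this point, the variables of the fine sets $R_k$ are zero. By (5), every $R_k$ has room at least $\theta/(8\Lambda)$ with limits $w$. Each fine set contributed at most one column outside $R$ to $z^R$, so

$$\sum_{j\notin R}(w_j-x_j)|a_j|\le(M_0+1)\rho\theta.\tag{6}$$

*Step 3: absorbing the remaining columns.* Let $L=\{j\notin R\cup B:x_j<w_j\}$. Its remaining mass is small by (6), but it may contain most of the columns. Let $L_0$ be the set of its fractional columns; then $|L_0|\le m+M_0$.

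Apply Lemma 3.2 to the sets $R_k$, with weights $(w_j-x_j)|a_j|$. Every part has room at least $\theta/(8\Lambda K)$. We divide $L$ into batches, each with a choice of one part from every $R_k$.

The first batch is $L_0$. Choose its parts to be uniform with the single columns of $(B\setminus R)\cup L_0$.

For each $j\in L\setminus L_0$, choose parts uniform with the single columns of $(B\setminus R)\cup\{j\}$. Put two such columns in the same batch if they have the same chosen parts and give the same signs in all the determinants. Each of these batches, regarded as one set, is then uniform with its parts and the single columns of $B\setminus R$. There are at most $N$ batches in all.

Put $\tau=\theta/(32\Lambda^2KN)$, so that $(M_0+1)\rho\theta=r\tau/4$. Process the batches in turn by the following two moves, omitting the first move for $L_0$. Both use Lemma 4.2 for the first frame, with limits $w$ and this $\tau$.

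1. Take $\xi=0_m$. In each fine $R_k$, list its fractional column, if any, and then the untouched columns of the part chosen for this batch. For a coarse set, list its single column. Since $\tau/2>\rho\theta$, the old fractional column of every fine set reaches $1$. Afterwards each $R_k$ has at most one fractional column, and it belongs to the chosen part.
2. Raise all variables of the batch to $1$. By (6), this changes $Ax$ by a vector of norm at most $r\tau/4$. Cancel that change by advancing the chosen parts, each beginning with its fractional column if it has one.

The ends of the first move are linked by the reserve family, because $L_0$ has already been completed. The ends of the second are linked by the family associated with the batch.

There are at most $2N$ advances, each using at most $2\Lambda\tau$ of the room of any $R_k$. Since $4N\Lambda\tau=\theta/(8\Lambda K)$, every chosen part has enough room when it is needed.

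*Step 4: using up the reserve.* The current point now differs from $w$ only on $R\cup B$, and each $R_k$ has at most one fractional column. Order each $R_k$ with its completed columns first, the fractional column next, and the untouched columns last. The reserve family then links the current point to $w$, and no coordinate decreases in this move.

The sequence has bounded length. Since $\|w-v\|_1\le h(v,w)$, inequality (4) proves the theorem. $\square$

## 5. Monotone paths to an optimal vertex

On a monotone path we cannot prescribe the intermediate points. Instead, we optimize over a sequence of uniform systems, giving more weight to the columns that repeatedly have negative reduced cost.

**Theorem 5.1.** *For every $m$ there is a number $g(m)$ with the following property. If $X$ in* (P) *is a polytope, $v$ is a vertex and $w$ is an optimal vertex, then there is a monotone path from $v$ to $w$ with at most*

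$$h(v,w)+g(m)\ln\big(h(v,w)+2\big)$$

*edges.*

*Proof.* Assume (G1)–(G3) and $v\ne w$, and write $h=h(v,w)$. Let $B$ be the basis of $w$. After reflecting variables, $w_j=1$ for all $j\notin B$.

We proceed in phases. A column $j\notin B$ is *finished* if $x_j=1$ initially or at the end of a phase. Its variable is then fixed for good. Give each unfinished column weight $1$, so that the total weight is at most $h$. Put

$$\alpha=\frac1{(m+1)3^m},\qquad\varepsilon=\frac\alpha4.$$

At the start of phase $t$, let $W$ be the total weight of the unfinished columns, and apply Lemma 3.1 to them with this $\varepsilon$. Group together the columns that belong to exactly the same parts. Then put each fractional unfinished column in a group of its own. The number of groups is bounded in terms of $m$.

By Lemma 3.2, we can choose from every group a subset carrying at least a fraction $\gamma=\gamma(m)\in(0,1]$ of its weight, so that these subsets and the single columns of $B$ are $c$-uniform. Order the subsets arbitrarily and fix the other variables. We obtain a system with at most $M=M(m)$ chains that contains the current vertex. By Theorem 2.1(i), move to its optimum $x^t$. Stop if $x^t=w$.

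Only the newly finished columns, the columns of $B$, and those fractional at the start or end of the phase can have changed their values. Hence the number of edges in the phase is at most

$$(\text{number of newly finished columns})+3m+E(M).\tag{7}$$

It remains to bound the number of phases.

Let $p_t$ be the vector of multipliers of the basis of $x^t$. Among the columns unfinished at the start of the phase, let $H_t$ be the set of those with $c_j-p_t^\top a_j<0$, and denote its weight by $W(H_t)$. A chain contained in $H_t$ has no basic column. By optimality of $x^t$, it is completely filled.

If a column of $H_t$ belongs to a part not crossed by the hyperplane of zero reduced cost, its whole group lies in $H_t$. By Lemma 3.1(ii), the groups contained in $H_t$ therefore have weight at least $W(H_t)-\varepsilon W$. At least a fraction $\gamma$ of their weight is finished in this phase.

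Multiply the weights of the still unfinished columns of $H_t$ by $1+\gamma$. The new total weight is at most

$$W-\gamma\big(W(H_t)-\varepsilon W\big)+\gamma W(H_t)=(1+\gamma\varepsilon)W.\tag{8}$$

Suppose that $T$ phases have ended without reaching $w$. For each phase, record which variables of $B$ are $0$, which are $1$, and which are fractional at $x^t$. Some pattern occurs at least $T/3^m$ times. Let $t_*$ be its last occurrence.

Decompose $w-x^{t_*}$ into minimal dependences that agree with it in sign. One of them, say $z$, has $c^\top z<0$. It has at most $m+1$ nonzero components. Those outside $B$ are positive and correspond to columns still unfinished after phase $t_*$.

For every phase $t$ with the selected pattern,

$$0>c^\top z=\sum_j(c_j-p_t^\top a_j)z_j.$$

The terms with $j\in B$ are nonnegative. Indeed, these columns are separate chains, so they satisfy the optimality conditions at $x^t$, and $z$ is a feasible direction for their active bounds. Thus the support of $z$ meets $H_t$.

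It follows that one column has its weight increased at least $\alpha T$ times by the end of phase $t_*$. By (8),

$$(1+\gamma)^{\alpha T}\le h(1+\gamma\varepsilon)^T.$$

Using $\ln(1+\gamma)\ge\gamma/2$, we obtain $T\le4\ln h/(\alpha\gamma)$. Summing (7) over the phases completes the proof. $\square$

For larger $m$, it is better to accept a multiplicative loss. We use Kalai's bound [15]: in a polytope of dimension $d\ge2$ with $F$ facets, every vertex has a monotone path of length $F^{O(\log d)}$ to an optimum.

**Theorem 5.2.** *Let $m\ge2$ and let $X$ in* (P) *be a polytope. Every vertex is joined to any given optimal vertex by a monotone path with at most $n\,m^{O(\log m)}$ edges.*

*Proof.* Use the notation and normalization of the preceding proof. When all columns outside $B$ are finished, the current vertex is $w$. So it suffices to finish one more column in $m^{O(\log m)}$ steps.

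Fix the finished variables and remove the upper bounds of the unfinished ones. The relaxed programme has either an optimal vertex with at most $m$ nonzero unfinished variables, or an extreme ray of negative cost with at most $m+1$ nonzero components. Keep these variables, those of $B$, and those currently fractional. Fix the other unfinished variables at zero. Replace the removed bounds by a sufficiently large number.

We obtain a polytope with at most $3m+1$ variables. The current point is one of its vertices, and its optimal value is at most $c^\top w$. Follow a path given by Kalai's bound. Some unfinished variable must reach $1$: otherwise, the path would end at an optimal point of $X$ different from $w$. Stop when this first happens. The part traversed is a monotone edge path in $X$. $\square$

## 6. Consequences

**Corollary 6.1.** *If the polytope $X$ in* (P) *has dimension $d$ and $F$ facets, then*

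$$\operatorname{diam}X\le F-d+m+f(m).$$

*Proof.* Delete constant variables and dependent equations. Keep one defining bound for each facet, and move all other bounds outwards so that they are never attained. Then perturb as in section 2, which does not decrease the diameter.

Every vertex now has $d$ active bounds, chosen from the same $F$ bounds. Thus at most $F-d$ bounds are active at $w$ but not at $v$, and $h(v,w)\le F-d+m$. Apply Theorem 4.3. $\square$

The next result allows any number of generalized upper bound constraints. It covers, for example, the linear relaxations of multiple-choice knapsack and generalized assignment problems with a fixed number of resources.

**Corollary 6.2.** *Let a polytope be the intersection of a product of simplices with $m$ hyperplanes or half-spaces. Two vertices that differ in $k$ factors are joined by a path with $k+O_m(1)$ edges or fewer. If the second vertex minimizes a linear function, there is a monotone path with at most $k+O_m(\ln(k+2))$ edges.*

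*Proof.* Use barycentric coordinates in the factors, and add slack variables for the half-spaces. A vertex lies in a face of the product of dimension at most $m$. It is therefore at a vertex in all but at most $m$ factors, and these factors contain at most $2m$ of its nonzero coordinates.

Pass to the face on which the barycentric coordinates vanishing at both vertices are zero. Apart from at most $2m$ exceptional factors, each factor becomes a point or a segment. A segment is described by one bounded variable. The exceptional factors contribute at most $2m$ equations and $O(m)$ variables. Apply Theorems 4.3 and 5.1 with at most $3m$ equations. $\square$

The coefficient $1$ of $h$ in Theorems 4.3 and 5.1 cannot be reduced, by (1). We have not tried to optimize $f$ and $g$. Every $d$-dimensional polytope with $F$ facets has the form (P) with $n=F$ and $m=F-d$, so a polynomial bound on $f$ would prove the polynomial Hirsch conjecture. We do not know whether the logarithm in Theorem 5.1 is necessary, or whether an efficient pivot rule can attain that bound without first determining the optimum.
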